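# The number of variables in semidefinite and hyperbolic representations of sums of squares and AM–GM inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of squares (SOS) is certified by a Gram matrix, which usually has many more entries than the polynomial has coefficients. We prove that none of these variables can be saved: every spectrahedron that projects onto the SOS cone has at least the dimension of the space of Gram matrices, however large its own matrices are. We also determine the least number of variables for every cone of AM–GM inequalities. As a result, planar convex sets can need arbitrarily many variables, and estimating the $n$th root of the permanent within any finite factor, by linear optimization over a fixed spectrahedron, needs exponentially many. All bounds hold for hyperbolic programs of arbitrary degree as well.

## 1 Introduction

A semidefinite program has two sizes: the order of its matrices and the number of its variables. For sums of squares the second is conspicuous. A binary form of degree $2d$ has $2d+1$ coefficients, but its Gram matrix has $\binom{d+2}{2}$ unknown entries. This paper asks how many such unknowns are really needed.

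Structure in a polynomial can shrink the space in which one looks for a Gram matrix. Symmetry does so [14], and so does sparse Fourier support [11]. Harris [15] showed that a binary SOS form with only low harmonics has a positive semidefinite (psd) Gram matrix in few irreducible components of $SL(2)$. His certificate is the symmetric tensor product of a fixed Gram matrix with a small variable one. It is thus a large matrix that ranges over a space of small dimension. This suggests a general trade, in which larger matrices buy fewer variables.

The known obstructions to semidefinite representations, surveyed in [10], do not limit this trade. They bound the order of the matrices [21] or of their diagonal blocks [3, 9], or show that no representation exists [28]. In particular, Averkov [3] proved that Gram matrices have the optimal block size. Bounds derived from polytopes say nothing about variables, because a polytope is already a spectrahedron. Rigid convexity [16] can force one additional variable. Beyond that, we know of no stated lower bound when the order of the matrices is unrestricted.

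Our results are roughly the following.

> The SOS cone needs exactly as many variables as its Gram matrix. A cone of AM–GM inequalities needs exactly as many as the shortest derivation of these inequalities from the two-term case. For the inequalities indexed by the permutations of $n$ letters, this number is $\binom{n}{\lceil n/3\rceil}$ up to a polynomial factor, although the cone has dimension $n^2+1$.

The lower bounds allow any hyperbolicity cone in place of the psd cone. This is a larger class, since recent work gives hyperbolicity cones with no semidefinite representation at all [25].

Section 2 collects background. Section 3 proves the two properties of hyperbolicity cones on which the bounds rest. Section 4 contains the precise statements and their proofs.

## 2 Preliminaries

We recall what is needed about polynomials, hyperbolicity cones and lifts.

### 2.1 Polynomials

#### 2.1.1 Sums of squares

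Let $F(n,d)$ be the space of real forms of degree $d$ in $n$ variables, and let $x^{[d]}$ be its vector of monomials. The cone $\Sigma_{n,2d}$ of sums of squares is the image of the psd cone under $Q\mapsto x^{[d]^T}Qx^{[d]}$. We call $Q$ a *Gram matrix* of its image.

#### 2.1.2 AM–GM cones

Let $\mathcal A\subset\mathbb Q^n$ be finite. A *circuit* of $\mathcal A$ is a pair $(T,b)$ in which $T\subset\mathcal A$ is affinely independent, $b\in\mathcal A\setminus T$, and $b=\sum_{a\in T}\lambda_aa$ with $\lambda_a>0$ and $\sum\lambda_a=1$. The *AM–GM cone* of $\mathcal A$ is

$$C_{\mathcal A}=\Big\{y\in\mathbb R_{\ge0}^{\mathcal A}: y_b\le\prod_{a\in T}y_a^{\lambda_a}\ \text{ for every circuit }(T,b)\Big\}.$$

It contains $(x^a)_{a\in\mathcal A}$ for every positive $x$. It is dual to the cone of certificates known as SAGE or SONC [8, 18].

Following Reznick [27], a finite set $M\supset T$ is *$T$-mediated* if every point of $M\setminus T$ is the midpoint of two distinct points of $M$. Let $\operatorname{med}(\mathcal A)$ be the least size of a set $B\supset\mathcal A$ that contains, for every circuit $(T,b)$, a $T$-mediated set through $b$. This number is finite: join a vertex of $T$ through $b$ to the opposite facet, subdivide that segment evenly so that $b$ is a subdivision point, and use induction on $|T|$.

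A function $\theta$ on a finite set is *midpoint convex* if $2\theta(c)\le\theta(c')+\theta(c'')$ whenever $2c=c'+c''$.

**Lemma 2.1.** *A midpoint convex function $\theta$ on a $T$-mediated set $M$ attains its maximum on $T$. Consequently $M\subset\operatorname{conv}T$, and $\theta(b)\le\sum_{a\in T}\lambda_a\theta(a)$ if $b\in M$ has barycentric coordinates $\lambda$.*

*Proof.* Take a maximizer of largest Euclidean norm. If it were the midpoint of two distinct points of $M$, both would be maximizers and one would have larger norm. So it lies in $T$. For the consequences, apply this to affine functions, and then to $\theta$ minus an affine function that agrees with $\theta$ on $T$. ∎

#### 2.1.3 Semialgebraic functions

We use three standard facts [6].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a nonempty open set is analytic on some ball. Analytic semialgebraic functions are called *Nash functions*.
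- As $t\to\infty$, a semialgebraic function of $t$ is either eventually zero or asymptotic to $ct^r$ with $c\ne0$ and $r\in\mathbb Q$. We call $r$ its *order*.

### 2.2 Hyperbolicity cones

A form $h$ on a finite-dimensional real vector space $E$ is *hyperbolic* with respect to $e$ if $h(e)\ne0$ and $t\mapsto h(te-\xi)$ has only real roots for every $\xi\in E$. These roots are the *eigenvalues* of $\xi$. The *hyperbolicity cone* $\Lambda=\Lambda(h)$ consists of the points whose eigenvalues are nonnegative. The psd cone is the case $h=\det$.

Gårding [13] proved that $\Lambda$ is convex and that its interior $\Lambda^\circ(h)$ is a connected component of $\{h\ne0\}$. He also proved that $h$ is hyperbolic, with the same cone, with respect to every interior point. Hence, for complex $p$,

$$h(p)\ne0\quad\text{whenever }\operatorname{Re}p\in\Lambda^\circ(h).\tag{1}$$

#### 2.2.1 Derivatives and sections

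For $0\le k\le\deg h$, let $h_k$ be the $k$th derivative of $h$ in the direction $e$. It is hyperbolic by Rolle's theorem. Let $\operatorname{mult}\xi$ be the number of zero eigenvalues of $\xi$. Up to a nonzero constant, $h_k(\xi)$ is the elementary symmetric function of degree $\deg h-k$ in the eigenvalues. So for $\xi\in\Lambda$,

$$h_k(\xi)=0\ \text{ if }k<\operatorname{mult}\xi,\qquad \xi\in\Lambda^\circ(h_k)\ \text{ if }k\ge\operatorname{mult}\xi.\tag{2}$$

In particular $\Lambda\subset\Lambda(h_k)$. The next lemma is known [24, 26], and we include its short proof.

**Lemma 2.2.** *Let $W$ be a subspace that is spanned by $F=\Lambda\cap W$, and let $m$ be the least index with $h_m|_W\ne0$. Then $F$ is the hyperbolicity cone of $h_m|_W$. The multiplicity equals $m$ on the relative interior of $F$ and exceeds $m$ on its relative boundary.*

*Proof.* Every $\xi\in W$ has $m$ zero eigenvalues, and the remaining ones are all nonzero exactly when $h_m(\xi)\ne0$. Choose $v\in F$ with $h_m(v)\ne0$. By (2), $v\in\Lambda^\circ(h_m)$. So $h_m|_W$ is hyperbolic with respect to $v$, and its cone $W\cap\Lambda(h_m)$ contains $F$.

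On the interior of this cone the remaining eigenvalues never vanish, and at $v$ they are positive. By continuity they are positive throughout. Thus the cone equals $F$, and $h_m$ vanishes at a point of $F$ exactly when that point is on the relative boundary. ∎

#### 2.2.2 Lifts

A *lift* of a convex cone $C$ is a hyperbolicity cone $\Lambda\subset E$ together with a linear map $\pi$ such that $\pi(\Lambda)=C$. The *lifting dimension* $\operatorname{ld}(C)$ is the least possible value of $\dim E$. The degree of $h$ is unrestricted. By Lemma 2.2, a cone defined by a linear matrix inequality is a hyperbolicity cone in its span. We call such lifts *spectrahedral*.

Programs may also have constant terms. A *representation* of a convex set $S$ *with $D$ variables* writes $S$ as an affine image of a $D$-dimensional set $\widehat S=\Lambda\cap H$, where $H$ is an affine subspace. This includes every projection of a $D$-dimensional spectrahedron.

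**Lemma 2.3.** *Let $S$ have a representation with $D$ variables. Then some cone between the cone over $S\times\{1\}$ and its closure has a lift of dimension $D+1$. If $S$ is itself a closed cone, then $\operatorname{ld}(S)\le D$.*

*Proof.* Intersect the hyperbolicity cone $\Lambda\times\mathbb R_{\ge0}$ with the span $E'$ of $\widehat S\times\{1\}$. The result is the closure of the cone over $\widehat S\times\{1\}$. By Lemma 2.2 it is the hyperbolicity cone of a form $g$ on $E'$. This proves the first claim.

If $S$ is a closed cone, we obtain a lift $\pi:\Lambda(g)\to S$ and a nonzero $v\in\Lambda(g)$ with $\pi(v)=0$. Let $g_v$ be the lowest-order term of the Taylor expansion of $g$ at $v$. By [2, §3], it is hyperbolic of degree $\operatorname{mult}v$, it is invariant under translation by $v$, and its cone contains $\Lambda(g)$.

Let $\xi\in\Lambda^\circ(g_v)$ and let $s\downarrow0$. The eigenvalues of $v+s\xi$ that tend to zero converge, after division by $s$, to the eigenvalues of $\xi$ for $g_v$. So $v+s\xi\in\Lambda(g)$ for small $s$, and $\pi(\xi)\in S$. Therefore $\Lambda(g_v)$ gives a lift of $S$ in $E'/\mathbb Rv$. ∎

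## 3 Constraining hyperbolicity cones

We prove two properties of hyperbolicity cones in which the degree plays no role.

### 3.1 Pairs of faces

The first tool says that a point of the cone that is outside a general member of a family of faces is also outside the linear span of two general members.

**Proposition 3.1.** *Let $\Omega\subset\mathbb R^n$ be an open ball, let $w_1,\dots,w_r:\Omega\to\Lambda$ be analytic, and put $W_x=\operatorname{span}\{w_i(x)\}$. Let $\xi\in\Lambda$. Suppose that for each $x$ in a dense subset of $\Omega$ some linear functional is nonnegative on $\Lambda$, zero on $W_x$ and positive at $\xi$. Then $\xi\notin W_x+W_y$ for almost all $(x,y)\in\Omega^2$.*

*Proof.* Let $m$ be the least index such that $h_m|_{W_x}\ne0$ for some $x$. This condition is open in $x$, so it holds at a point $x_0$ where a functional as in the statement exists. The point $v=\sum_iw_i(x_0)$ is in the relative interior of $\Lambda\cap W_{x_0}$. By Lemma 2.2, $\operatorname{mult}v=m$.

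Now apply Lemma 2.2 to $\operatorname{span}\{v,\xi\}$. The point $v+\xi$ is in the relative interior of this section, and the functional shows that $v$ is not. Hence $\operatorname{mult}(v+\xi)<m$. Put $g=h_{m-1}$. By (2) and the choice of $m$,

$$v+\xi\in\Lambda^\circ(g),\qquad g|_{W_x}=0\ \text{ for all }x\in\Omega.$$

Extend the $w_i$ holomorphically to a complex ball around $x_0$, and let $W_z$ be the complex span of the $w_i(z)$. Then $W_{\bar z}=\overline{W_z}$, and $g|_{W_z}=0$ by analytic continuation.

Let $\rho$ be the maximal rank on $\Omega^2$ of the matrix $P(x,y)$ with columns $w_i(x)$ and $w_i(y)$. Suppose that $\xi\in W_x+W_y$ on a set of positive measure. The minors of order $\rho+1$ of $(P(x,y)\mid\xi)$ vanish on that set, so they vanish identically, also for complex arguments. Some minor of order $\rho$ of $P(z,z')$ is a nonzero holomorphic function. Such a function cannot vanish at $(z,\bar z)$ for all $z$ near $x_0$. So there are points $z$ arbitrarily close to $x_0$ with $\xi\in W_z+\overline{W_z}$.

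Since $\xi$ is real, for each such $z$ we have $\xi=\operatorname{Re}w$ with $w\in W_z$. The point $p=w+\sum_iw_i(z)$ lies in $W_z$, so $g(p)=0$. But $\operatorname{Re}p\to\xi+v\in\Lambda^\circ(g)$ as $z\to x_0$. This contradicts (1). ∎

### 3.2 Edges of the Newton polytope

The second tool says that, on a logarithmic scale, a hyperbolicity cone near a monomial curve can impose only midpoint inequalities. Such inequalities are known to describe tropicalizations of generic spectrahedra [1] and of pseudo-moment cones [5]. Supports of stable polynomials obey related restrictions [7]. Here the cone is arbitrary and need not contain the positive orthant.

Let $h=\sum_\beta c_\beta y^\beta$ be hyperbolic on $\mathbb R^I$, and let $\delta_i$ denote the standard basis vectors. For a vertex $\alpha$ of the Newton polytope of $h$, put

$$O_\alpha=\Big\{y\in\mathbb R_{>0}^I:|c_\alpha|y^\alpha>\sum_{\beta\ne\alpha}|c_\beta|y^\beta\Big\},\qquad N_\alpha=\{\psi:\psi\cdot\alpha\ge\psi\cdot\beta\text{ whenever }c_\beta\ne0\}.$$

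Write $s^\psi p$ for the vector with entries $s^{\psi_i}p_i$.

**Lemma 3.2.** *Suppose that $p\in O_\alpha\cap\Lambda$. Then $s^\psi p\in\Lambda^\circ(h)$ for all $\psi\in N_\alpha$ and $s\ge1$. Moreover, every edge of the Newton polytope at $\alpha$ is parallel to a vector $\delta_i-\delta_j$ or $\delta_i+\delta_j-2\delta_k$ with distinct indices.*

*Proof.* The set $O_\alpha$ is convex in logarithmic coordinates, and $h$ has no zero on it. Since it meets $\Lambda$, it lies in $\Lambda^\circ(h)$. It is preserved by $s^\psi$, which gives the first claim. For the second, rescale the coordinates so that $p=\mathbf 1$.

Let $\psi\in N_\alpha$ expose an edge, and let $h^*$ be the sum of the terms of $h$ on that edge. By the first claim, the forms $s^{-\psi\cdot\alpha}h(s^\psi y)$ are hyperbolic with respect to $\mathbf 1$. They converge to $h^*$ as $s\to\infty$, and $h^*(\mathbf 1)\ne0$ because $\mathbf 1\in O_\alpha$. So $h^*$ is hyperbolic with respect to $\mathbf 1$.

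Write the primitive integer direction of the edge as $u-v$, where $u,v\in\mathbb N^I$ have disjoint supports. By homogeneity they have the same coordinate sum $\ell$. The form $h^*$ is a monomial times a binary form in $y^u$ and $y^v$ with nonzero extreme coefficients. It therefore has a factor $y^u-cy^v$ with $c\in\mathbb C\setminus\{0,1\}$. For every real $y$, the polynomial

$$\prod_i(t+y_i)^{u_i}-c\prod_i(t+y_i)^{v_i}\tag{3}$$

divides $h^*(t\mathbf 1+y)$, so it has only real roots.

One instance of (3) is $t^\ell-c(t+1)^\ell$. Its roots are $\zeta/(1-\zeta)$ with $\zeta^\ell=c$, so all $\ell$th roots of $c$ are real. Hence $\ell\le2$, and $c>0$ if $\ell=2$. If $\ell=2$ and four distinct indices occur, then $(t^2-1)-ct^2$ and $t^2-c(t^2-1)$ are both instances of (3), and one of them has nonreal roots. The remaining primitive directions are the ones listed. ∎

**Proposition 3.3.** *Suppose that $\gamma(t)\in\Lambda\subset\mathbb R^I$ for large $t$, and that $\gamma_i(t)\sim b_it^{r_i}$ with $b_i>0$ and distinct $r_i$. Let $\theta\in\mathbb R^I$ satisfy*

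$$2\theta_k\le\theta_i+\theta_j\quad\text{whenever }2r_k=r_i+r_j.\tag{4}$$

*Then there are $p\in\mathbb R^I_{>0}$ and $\varepsilon>0$ such that $s^{r+\varepsilon\theta}p\in\Lambda$ for all $s\ge1$.*

*Proof.* The vector $r$ has a neighborhood that meets only those cones $N_\alpha$ which contain $r$. Take $\eta>0$ so small that $(r_i+\eta r_i^2)_i$ is in the interior of this neighborhood and all $\tau_j=1+2\eta r_j$ are positive. By strict convexity of the parabola, every $\psi$ close enough to $(r_i+\eta r_i^2)_i$ satisfies

$$\psi_j+\tau_j(r_i-r_j)<\psi_i\quad\text{for }i\ne j.\tag{5}$$

Choose such a $\psi$ that is maximized at a single vertex $\alpha$. Then $r\in N_\alpha$.

For large $s$, the point $p(s)=\sum_js^{\psi_j-\tau_jr_j}\gamma(s^{\tau_j})$ lies in $\Lambda$. By (5), $p_i(s)\sim b_is^{\psi_i}$. So $p=p(s)$ lies in $O_\alpha$ for some large $s$, and Lemma 3.2 applies.

It remains to show that $r+\varepsilon\theta\in N_\alpha$ for small $\varepsilon>0$. This cone is cut out by the vectors $d=\alpha-\beta$, where $\beta$ runs over the vertices adjacent to $\alpha$. Each has $r\cdot d\ge0$ and $\psi\cdot d>0$, and only those with $r\cdot d=0$ matter. Since the $r_i$ are distinct, Lemma 3.2 shows that such a $d$ is a multiple of $\delta_i+\delta_j-2\delta_k$ with $2r_k=r_i+r_j$. By (5), $\psi_i+\psi_j>2\psi_k$, so the multiple is positive. Now (4) gives $\theta\cdot d\ge0$. ∎

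## 4 The number of variables

We now apply the first tool to sums of squares and the second to AM–GM cones.

### 4.1 Gram matrices

**Theorem 4.1.** *Let $U$ and $V$ be finite-dimensional spaces of Nash functions on an open ball, and let $N=\dim V$. Let $C\subset U$ be a convex cone of nonnegative functions that contains $q^2$ for every $q\in V$. Then*

$$\operatorname{ld}(C)\ge\binom{N+1}{2}.$$

**Corollary 4.2.** *Let $N=\dim F(n,d)$.*

1. *The least number of variables in a semidefinite or hyperbolic representation of $\Sigma_{n,2d}$ is exactly $\binom{N+1}{2}$.*
2. *Let $k\ge0$. A linear space of symmetric matrices that contains a psd Gram matrix of $\|x\|^{2k}p$ for every $p\in\Sigma_{n,2d}$ has dimension at least $\binom{N+1}{2}$.*

Part 1 follows from the theorem, Lemma 2.3 and the Gram matrix lift. For part 2, take $V=\|x\|^kF(n,d)$ on a ball away from the origin. The space of Gram matrices constructed in [15] attains the bound in part 2, so its dimension is optimal. The theorem also covers SOS relaxations with multipliers or constraints, provided that the feasible set has interior points.

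*Proof of Theorem 4.1.* Let $\pi:\Lambda\to C$ be a lift. For each $x$, the functional $\xi\mapsto(\pi\xi)(x)$ is nonnegative on $\Lambda$. Let $F_x$ be the face on which it vanishes, and let $W_x$ be the span of $F_x$. Select semialgebraically vectors $w_1(x),\dots,w_{\dim E}(x)\in F_x$ that span $W_x$, and pass to a ball $\Omega$ on which they are analytic. Also select semialgebraically a point $\xi(q)\in\Lambda$ with $\pi\xi(q)=q^2$ for each $q\in V$.

A nonzero $q\in V$ is nonzero on a dense subset of $\Omega$. So Proposition 3.1 gives

$$\xi(q)\notin W_x+W_y\quad\text{for almost all }(x,y)\in\Omega^2.\tag{6}$$

Let $b(x)$ be the column vector formed by a basis of $V$. For points $x_0,\dots,x_N\in\Omega$ and $i<j$, let $q_{ij}(x)$ be the determinant with columns $b(x)$ and $b(x_k)$, $k\ne i,j$. This element of $V$ vanishes at $x_k$ for $k\ne i,j$, and it does not depend on $x_i$ or $x_j$. It is nonzero for almost all choices of the other points, because the entries of $b$ are linearly independent analytic functions.

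Put $\xi_{ij}=\xi(q_{ij})$. The set of tuples with $\xi_{ij}\in W_{x_i}+W_{x_j}$ is semialgebraic. By (6) and Fubini's theorem it has measure zero. Fix a tuple outside these sets for all $i<j$.

If $\{k,l\}\ne\{i,j\}$, then $q_{kl}$ vanishes at $x_i$ or at $x_j$. Thus $W_{x_i}+W_{x_j}$ contains every $\xi_{kl}$ except $\xi_{ij}$. None of these $\binom{N+1}{2}$ vectors lies in the span of the others, so they are linearly independent. ∎

### 4.2 AM–GM inequalities

For AM–GM cones the lower bound survives the loss of arbitrary constant factors.

**Theorem 4.3.** *For every finite $\mathcal A\subset\mathbb Q^n$,*

$$\operatorname{ld}(C_{\mathcal A})=\operatorname{med}(\mathcal A),$$

*and this value is attained by a spectrahedral lift with blocks of order at most two. More generally, $\operatorname{ld}(C)\ge\operatorname{med}(\mathcal A)$ for every convex cone $C\subset\mathbb R^{\mathcal A}$ with the following properties for some constant $K$.*

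*(i) For every $x\in(0,1]^n$ there is $y\in C$ with $K^{-1}x^a\le y_a\le Kx^a$ for all $a\in\mathcal A$.*

*(ii) Every positive $y\in C$ satisfies $y_b\le K\prod_{a\in T}y_a^{\lambda_a}$ for every circuit $(T,b)$.*

Wang [30] studied weighted geometric means within the restricted class of representations built from inequalities $y_c^2\le y_{c'}y_{c''}$. Theorem 4.3 shows that his optimal representations have the fewest variables among all hyperbolic ones. For coprime $0<l<k$, his Theorem 11 and Corollary 21 give

$$\operatorname{med}(\{0,l,k\})=\lceil\log_2k\rceil+2.\tag{7}$$

**Corollary 4.4.** *Let $p=k/l>1$ be in lowest terms. The power cone $C_{\{0,l,k\}}\subset\mathbb R^3$ needs exactly $\lceil\log_2k\rceil+2$ variables. The planar ball $|x_1|^p+|x_2|^p\le1$ needs at least $\lceil\log_2k\rceil+1$. In particular, the number of variables needed by a projected spectrahedron is not bounded in terms of its dimension.*

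For semidefinite representations, Sturm's error bound [29] suggests growth like $\log p$. The corollary gives growth even when $p$ stays close to $2$.

The theorem follows from two lemmas. The first is the standard construction.

**Lemma 4.5.** *The cone $C_{\mathcal A}$ has a spectrahedral lift of dimension at most $\operatorname{med}(\mathcal A)$ with blocks of order at most two.*

*Proof.* Let $B$ attain $\operatorname{med}(\mathcal A)$. By Lemma 2.1 and minimality, $B\subset\operatorname{conv}\mathcal A$. Consider the cone of all $y\in\mathbb R^B_{\ge0}$ with $y_c^2\le y_{c'}y_{c''}$ whenever $2c=c'+c''$. If $y$ is in this cone, so is $y+\varepsilon\mathbf 1$, whose logarithm is midpoint convex. Applying Lemma 2.1 and letting $\varepsilon\to0$ gives $y|_{\mathcal A}\in C_{\mathcal A}$.

Conversely, let $y\in C_{\mathcal A}$. For $c\in B$, let $P_c$ be the polytope of probability vectors on $\mathcal A$ with barycenter $c$. Put $\hat y_c=\inf_{\lambda\in P_c}\prod_ay_a^{\lambda_a}$, with $0^0=1$. Averaging probability vectors gives $\hat y_c^2\le\hat y_{c'}\hat y_{c''}$. If $c\in\mathcal A$, the vertices of $P_c$ are the point mass at $c$ and the weights of the circuits $(T,c)$. The product is at least $y_c$ at each vertex, hence on all of $P_c$. So $\hat y$ extends $y$. ∎

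Call $\omega\in\mathbb Z^n_{<0}$ *admissible* if the numbers $\omega\cdot a$, $a\in\mathcal A$, are distinct.

**Lemma 4.6.** *Let $C$ satisfy (i) and (ii) and have a lift of dimension $D$. For every admissible $\omega$ there are an index set $I\supset\mathcal A$ with $|I|\le D$ and distinct rationals $r_i$, $i\in I$, with the following properties.*

1. *$r_a=\omega\cdot a$ for $a\in\mathcal A$.*
2. *For every circuit $(T,b)$ there is a set $M$ with $T\cup\{b\}\subset M\subset I$ such that each $k\in M\setminus T$ satisfies $2r_k=r_i+r_j$ for some distinct $i,j\in M$.*

*Proof.* Let $\pi:\Lambda\to C$ be the lift. By (i), there is a semialgebraic curve $\gamma(t)\in\Lambda$, $t\ge1$, such that $(\pi\gamma(t))_a$ is within a factor $K$ of $t^{\omega\cdot a}$. The span of $\gamma([t_0,\infty))$ is a fixed space $E_0$ for all large $t_0$. By Lemma 2.2, $\Lambda\cap E_0$ is a hyperbolicity cone in $E_0$.

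Every nonzero linear form on $E_0$ has an order along $\gamma$. Forms of distinct orders are independent, and the leading terms of two forms of equal order can be cancelled. So any choice of one form of each occurring order is a basis. Choose such a basis that includes the coordinates of $\pi$ and has positive leading coefficients. This identifies $E_0$ with $\mathbb R^I$, where $I\supset\mathcal A$, and $\pi$ with the projection to $\mathbb R^{\mathcal A}$. The orders $r_i$ are distinct and satisfy part 1.

Let $\theta$ satisfy (4). By Proposition 3.3, $C$ contains the vectors $(s^{\omega\cdot a+\varepsilon\theta_a}p_a)_{a\in\mathcal A}$ for all $s\ge1$. Substitute them in (ii) and let $s\to\infty$. Since $\omega\cdot b=\sum\lambda_a\,\omega\cdot a$, we get $\theta_b\le\sum\lambda_a\theta_a$. By Farkas' lemma,

$$\sum_{a\in T}\lambda_a\delta_a-\delta_b=\sum c_{ijk}(\delta_i+\delta_j-2\delta_k),$$

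where $c_{ijk}>0$ and the sum is over certain triples with $i\ne j$ and $2r_k=r_i+r_j$. Let $M$ be the set of indices in these triples. It contains $T$ and $b$. An index in $M\setminus T$ has a nonpositive coefficient on the left, so it occurs as $k$ in some triple. ∎

*Proof of Theorem 4.3.* The cone $C_{\mathcal A}$ satisfies (i) and (ii). By Lemma 4.5 it suffices to prove the general lower bound.

Suppose that $C$ has a lift of dimension $D$. For each admissible $\omega$, apply Lemma 4.6 and label the elements of $I\setminus\mathcal A$ by $1,2,\dots$. The *pattern* of $\omega$ consists of $I$ and the set of triples with $2r_k=r_i+r_j$. There are finitely many patterns, and finitely many hyperplanes do not cover $\mathbb Z^n_{<0}$. So some linearly independent admissible vectors $\omega^{(1)},\dots,\omega^{(n)}$ share a pattern.

Let $r^{(1)},\dots,r^{(n)}$ be the corresponding vectors of orders. Define $\beta_i\in\mathbb Q^n$ by $\omega^{(\ell)}\cdot\beta_i=r_i^{(\ell)}$ for all $\ell$. These points are distinct, and $\beta_a=a$ for $a\in\mathcal A$. Every triple of the pattern satisfies $2\beta_k=\beta_i+\beta_j$. By part 2 of Lemma 4.6, the set $\{\beta_i:i\in I\}$ contains a $T$-mediated set through $b$ for every circuit $(T,b)$. Hence $\operatorname{med}(\mathcal A)\le|I|\le D$. ∎

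*Proof of Corollary 4.4.* The first claim follows from Theorem 4.3, Lemma 2.3 and (7). The cone over the ball is given by $z\ge0$ and $|x_1|^p+|x_2|^p\le z^p$. Use the coordinates $(y_0,y_l,y_k)=(z,x_1,z-x_2)$.

For $0<x\le1$, the cone contains $y=(1,\,x^l,\,1-(1-x^k)^{1/p})$. The last entry lies between $x^k/p$ and $x^k$, which gives (i). Convexity gives $|x_1|^p\le z^p-|x_2|^p\le pz^{p-1}(z-x_2)$, which is (ii). Now apply Theorem 4.3, (7) and the first part of Lemma 2.3. ∎

**Example 4.7.** Let $\mathcal A=\{0,1,5\}$. Since $1=\frac{0+2}2$, $2=\frac{1+3}2$ and $3=\frac{1+5}2$, the cone $\{y\ge0:y_1^5\le y_0^4y_5\}$ is the projection of

$$\begin{pmatrix}y_0&y_1\\y_1&y_2\end{pmatrix}\succeq0,\qquad\begin{pmatrix}y_1&y_2\\y_2&y_3\end{pmatrix}\succeq0,\qquad\begin{pmatrix}y_1&y_3\\y_3&y_5\end{pmatrix}\succeq0.$$

A mediated set with only one new point would have to be $\{0,1,2,5\}$, and $2$ is not a midpoint there. So no linear matrix inequality of any order describes this cone with one additional variable.

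### 4.3 Matchings and the permanent

Let $n\ge2$, and let $G\subset[n]\times[n]$ be a bipartite graph with a perfect matching. Let $\mathcal A_G\subset\mathbb Q^{2n}$ consist of $\beta=\frac1n(\mathbf 1,\mathbf 1)$ and the points $(\delta_i,\delta_j)$ for $(i,j)\in G$. By Birkhoff's theorem, its circuits are the pairs $(T_\sigma,\beta)$, where $\sigma$ is a perfect matching and $T_\sigma=\{(\delta_i,\delta_{\sigma(i)}):i\in[n]\}$. Its AM–GM cone is

$$C_G=\Big\{(Y,z)\in\mathbb R^G_{\ge0}\times\mathbb R_{\ge0}:z^n\le\prod_iY_{i\sigma(i)}\ \text{ for every perfect matching }\sigma\Big\}.$$

Membership is an assignment problem. By linear programming duality, $(Y,1)\in C_G$ for a positive $Y$ exactly when $Y_{ij}\ge\exp(s_i+t_j)$ for some $s,t$ with $\sum s_i+\sum t_j=0$. So a geometric program needs only $2n$ additional variables.

**Theorem 4.8.** *For the complete bipartite graph $G$ with $n\ge3$,*

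$$\binom n{\lceil n/3\rceil}\le\operatorname{ld}(C_G)\le O(n^2)\binom n{\lceil n/3\rceil}.$$

*Moreover, there is a constant $\Delta$ such that, for infinitely many $n$, some $\Delta$-regular $G$ gives a cone $C_G\subset\mathbb R^{\Delta n+1}$ with $\operatorname{ld}(C_G)\ge(4/3)^n$.*

**Corollary 4.9.** *Let $n\ge3$, and let $S\subset\mathbb R^{n\times n}$ have a representation with $D$ variables. Suppose that for some finite $K$, which may depend on $n$ arbitrarily,*

$$K^{-1}\operatorname{per}(X)^{1/n}\le\inf_{Y\in S}\langle X,Y\rangle\le K\operatorname{per}(X)^{1/n}$$

*for all matrices $X$ with positive entries. Then $D\ge\binom n{\lceil n/3\rceil}-1$.*

For the complete graph and $S=\{Y:(nY,1)\in C_G\}$, the infimum is the matrix scaling estimate of [22], which achieves $K=\mathrm e$. So the corollary is sharp up to a polynomial factor. By contrast, $\det(X)^{1/n}$ on psd matrices is the value of such a program with $O(n^2)$ variables [4]. The hypothesis concerns all positive matrices, with no bound on the ratios of their entries.

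The next corollary shows that, unlike harmonic support in the binary case, small monomial support need not lead to any small SOS program.

**Corollary 4.10.** *Let $n\ge3$, and let $\Sigma$ be the cone of sums of squares among the forms*

$$\sum_{i,j=1}^nc_{ij}(u_iv_j)^{2n}+c_0\prod_{i=1}^nu_i^2v_i^2.$$

*If $\Sigma$ is the projection of a spectrahedron defined by matrices of order $k$, then $k\ge\binom n{\lceil n/3\rceil}^{1/2}-1$.*

The counting below is modeled on Jerrum and Snir's bound for monotone circuits [19]; see also [12] for flow formulations. The midpoint relations in a mediated set can form cycles, so we replace the usual descent through a circuit by a maximum principle. Call $(\mu,\nu)\in\mathbb R^{2n}$ *balanced* if no value occurs more than $2n/3$ times among the coordinates of $\mu$.

**Lemma 4.11.** *Every $T_\sigma$-mediated set $M$ that contains $\beta$ contains a balanced point.*

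*Proof.* Otherwise each $(\mu,\nu)\in M$ has a unique value $\theta(\mu,\nu)$ that occurs more than $2n/3$ times in $\mu$. Three subsets of $[n]$ of size greater than $2n/3$ have a common element. Reading a midpoint relation in that coordinate shows that $\theta$ is midpoint convex. But $\theta=0$ on $T_\sigma$ and $\theta(\beta)=1/n$, contrary to Lemma 2.1. ∎

*Proof of Theorem 4.8.* By Theorem 4.3, we must estimate $\operatorname{med}(\mathcal A_G)$.

*Lower bounds.* Let $B$ attain $\operatorname{med}(\mathcal A_G)$. By Lemmas 2.1 and 4.11, each simplex $\operatorname{conv}T_\sigma$ contains a balanced point of $B$.

Fix a balanced point $(\mu,\nu)$. Some union $R$ of level sets of $\mu$ has $n/3\le|R|\le2n/3$: take one level set of size at least $n/3$ if there is one, and otherwise add level sets until this size is reached. Put $R'=\{j:\nu_j\in\mu(R)\}$. If $(\mu,\nu)\in\operatorname{conv}T_\sigma$, then $\nu_{\sigma(i)}=\mu_i$ for all $i$, so $\sigma(R)=R'$. In the complete graph, this holds for a fraction at most $1/\binom n{\lceil n/3\rceil}$ of the matchings. This proves the first lower bound.

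Now fix a large $\Delta$ for which there are arbitrarily large $\Delta$-regular bipartite graphs with second singular value at most $\Delta/4$ [17]. Let $G$ be one of them, and let $|R|=|R'|=\rho n$ with $1/3\le\rho\le2/3$. By the expander mixing lemma, the number of edges in $(R\times R')\cup(R^c\times R'^c)$ is at most

$$\Delta n\Big(\rho^2+(1-\rho)^2+\tfrac12\rho(1-\rho)\Big)\le\tfrac23\Delta n.$$

Brègman's bound says that a bipartite graph with positive row degrees $d_i$ has at most $\prod(d_i!)^{1/d_i}$ perfect matchings. The van der Waerden bound says that $G$ has at least $(\Delta/\mathrm e)^n$. Both are proved in [23]. For $d\le\Delta$ we have $(d!)^{1/d}\le d/\mathrm e+O(\log\Delta)$. So the AM–GM inequality bounds the number of matchings with $\sigma(R)=R'$ by

$$\Big(\frac{2\Delta}{3\mathrm e}+O(\log\Delta)\Big)^n\le\Big(\frac{3\Delta}{4\mathrm e}\Big)^n.$$

Hence $|B|\ge(4/3)^n$.

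*Upper bound.* Partition $[n]$ into sets $R_1,R_2,R_3$ of sizes $\lfloor n/3\rfloor$ or $\lceil n/3\rceil$, with $|R_1|=|R_2|$. Build a binary tree by splitting $[n]$ into $R_1\cup R_2$ and $R_3$, then splitting $R_1\cup R_2$ into $R_1$ and $R_2$, and then removing one element at a time.

For a node $R$, put $\beta_\sigma(R)=(\mathbf 1_R,\mathbf 1_{\sigma(R)})/|R|$. If $R$ is not a leaf, this is an interior member of the $|R|+1$ equally spaced points on the segment joining the points of its two children. Let $M_\sigma$ consist of all these subdivision points, except that for $R_1\cup R_2$ we keep only the endpoints and the midpoint. Then $M_\sigma$ is $T_\sigma$-mediated and contains $\beta$.

As $\sigma$ varies, the root contributes $\binom n{|R_3|}$ segments. The node $R_1\cup R_2$ contributes no points beyond those of its parent and children. A lower node of size $k\le\lceil n/3\rceil$ contributes at most $k\binom nk$ segments, and there are at most three such nodes for each $k\ge2$. The binomial coefficients grow geometrically in this range. So $\bigcup_\sigma M_\sigma$ has $O(n^2)\binom n{\lceil n/3\rceil}$ points. ∎

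*Proof of Corollary 4.9.* Let $C$ be the cone given by the first part of Lemma 2.3. We check (i) and (ii) for the complete graph.

For $Y\in S$, the inequality $\langle X,Y\rangle\ge K^{-1}\operatorname{per}(X)^{1/n}$ extends by continuity to all nonnegative $X$. Thus $Y\ge0$. Take $X$ supported on $\sigma$ with entries $1/(Y_{i\sigma(i)}+\eta)$, and let $\eta\downarrow0$. This gives $\prod_iY_{i\sigma(i)}\ge(Kn)^{-n}$, which implies (ii).

Given positive $u,v$, put $g=(\prod_iu_iv_i)^{1/n}$ and $X_{ij}=g/(u_iv_j)$. Then $\operatorname{per}X=n!$, so some $Y\in S$ has $\langle X,Y\rangle\le2Kn$. The numbers $X_{ij}Y_{ij}$ are at most $2Kn$, and their product along every permutation is at least $(Kn)^{-n}$. They are therefore bounded below in terms of $K$ and $n$. So the point $(gY,g)\in C$ verifies (i). Theorems 4.3 and 4.8 give $D+1\ge\binom n{\lceil n/3\rceil}$. ∎

*Proof of Corollary 4.10.* Identify a linear functional with its values $(Y,z)$ on the $n^2+1$ monomials. The dual cone $\Sigma^*$ contains the point evaluations, so it satisfies (i). Hurwitz [20] proved that $\sum_ip_i^{2n}-n\prod_ip_i^2$ is a sum of squares. For a positive $(Y,z)\in\Sigma^*$, substitute $p_i=Y_{i\sigma(i)}^{-1/(2n)}u_iv_{\sigma(i)}$ and apply the functional. This gives $z^n\le\prod_iY_{i\sigma(i)}$, which is (ii). Hence $\operatorname{ld}(\Sigma^*)\ge\binom n{\lceil n/3\rceil}$.

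After homogenizing, $\Sigma=\pi(\{\xi:A(\xi)\succeq0\})$ with $A$ linear of order at most $k+1$. Restrict to the span of this cone and remove the common kernel, so that some $A(\xi)$ is positive definite. By semidefinite duality, $y\in\Sigma^*$ exactly when $\pi^*y=A^*Z$ for some $Z\succeq0$. The map $\pi^*$ is injective, because all $n^2+1$ monomials lie in $\Sigma$. So $\Sigma^*$ is a linear image of $\{Z\succeq0:A^*Z\in\operatorname{im}\pi^*\}$, and $\operatorname{ld}(\Sigma^*)\le(k+1)^2$. ∎

## 5 Conclusion

We have determined the number of variables needed by the SOS cones and by the AM–GM cones. In both cases the familiar type of representation is optimal, even against matrices of unlimited order and hyperbolic polynomials of unlimited degree. Two questions remain. Corollary 4.10 bounds the matrix order for a sparse SOS cone, and we do not know whether that cone, like its dual, needs exponentially many variables. We also do not know how many variables hyperbolic programming can save on a set that has a semidefinite representation, since our tools treat the two models alike.
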